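# Two Window-Widths Suffice: Dominating Least Squares with the Semiparametric Ridge Estimator in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating regression moments from a product kernel density gives a ridge estimator whose penalties are set by the window-widths of the original regressors. We ask how many window-widths must be chosen from the data for this estimator to have smaller risk than least squares at every coefficient vector. The answer is two. Take any fixed full-rank design with at least three regressors and a residual degree of freedom, any positive definite quadratic loss, and any split of the regressors into two groups. We construct one window-width per group so that the estimator strictly dominates least squares under every spherically symmetric error density with finite variance. The eigenvalue condition that restricts ordinary ridge regression disappears. If a certain eigenvector involves both groups, the ratio of the two window-widths can be kept arbitrarily close to one. For prediction with normal errors and at least twice as many observations as regressors, we also modify Mallows selection so that it dominates least squares exactly and satisfies an oracle inequality over any prescribed bounded range of signal strengths.

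## 1 Introduction

Ridge regression (Hoerl and Kennard (1970)) is a standard alternative to ordinary least squares (OLS) when regressors are collinear. Ullah, Wan, Wang, Zhang and Zou (2014) derived a version of it by computing the moments of a regression from a kernel density estimate. Their semiparametric (SP) estimator has a penalty that is diagonal in the original regressors, with entries proportional to the squared window-widths. They established the asymptotic optimality of two ways of selecting the window-widths, and their simulations favor the SP estimator over OLS. These findings leave open whether it can be made better than OLS at *every* coefficient vector. Fixed positive window-widths give unbounded bias, so any such rule has to use the response.

Uniform improvement on OLS has been studied since Stein (1956). Thisted (1976) and Strawderman (1978) constructed ridge estimators that achieve it, and Casella (1980) gave necessary and sufficient conditions within a large class of rules. For a single penalty, this literature requires an eigenvalue inequality of the type found by Bock (1975), which fails when one near-dependence among the regressors is much stronger than the others. Casella (1985) examined the resulting conflict between minimaxity and numerical stability. The closest work to ours is Maruyama and Strawderman (2005), who obtained dominating generalized ridge estimators for all full-rank designs with at least three regressors and spherically symmetric errors. Their penalties are diagonal in the principal components and tailored to the spectrum, so in general they do not arise from a product kernel in the original variables. Penalties shared within groups of original variables are studied by van de Wiel et al. (2016) and Ignatiadis and Lolas (2020), whose concerns are empirical Bayes tuning and asymptotic risk.

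The objective of this paper is to find how many separately chosen window-widths are needed for dominance, whatever the collinearity. With three or more regressors and spherically symmetric errors, we show that two always suffice, and that the grouping may be prescribed arbitrarily. One group may consist of a single regressor. The construction lets the *ratio* of the two window-widths vary slightly with the direction of the OLS estimate. In some designs no ordinary ridge rule dominates OLS, and yet a rule whose two penalties never differ by more than one percent does.

The gain guaranteed by this construction is small, but it has a polynomial lower bound. That is enough to pay for the exponentially rare mistakes of the Mallows criterion. Under normal errors and prediction loss, with at least twice as many observations as regressors, we thereby obtain an SP estimator that dominates OLS everywhere. On a prescribed ball of coefficient vectors, its risk is also within an explicit remainder of that of the best fixed group window-widths.

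Section 2 describes the estimator, and Section 3 proves the main result. Section 4 confirms that two cannot be reduced to one and gives an example. Section 5 treats Mallows selection, and Section 6 concludes.

## 2 The SP Estimator with Grouped Window-Widths

Consider the model
$$Y=X\beta+U,\tag{1}$$
where $X$ is a fixed $n\times q$ matrix of rank $q$. Throughout we assume that
$$q\ge3,\qquad \nu=n-q\ge1,\qquad U\text{ has a spherically symmetric density with }EUU'=\sigma^2I_n .\tag{2}$$
The first restriction is unavoidable, since for $q\le2$ OLS is admissible under normal errors and prediction loss (Stein (1956)).

Write $A=X'X$, $\hat\beta=A^{-1}X'Y$, $S=|Y-X\hat\beta|^2$, $\hat\sigma^2=S/\nu$ and $s^2=S/(\nu+2)$. Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ will be the operator norm. The SP estimator is
$$\tilde\beta(D)=(A+D)^{-1}X'Y=\hat\beta-(A+D)^{-1}D\hat\beta,\tag{3}$$
where $D$ is diagonal with entries $n\mu_2h_j^2$, $h_j$ is the window-width of regressor $j$, and $\mu_2>0$ is the second moment of the kernel. If the regressors are split into $k$ nonempty groups, each sharing a window-width, then
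$$D=d_1E_1+\dots+d_kE_k,\qquad d_g\ge0,\tag{4}$$
where $E_g$ is the coordinate projection on group $g$. Choosing the window-widths is the same as choosing the $d_g$.

For a positive definite $Q$, the risk of an estimator $b$ is $R(b)=E(b-\beta)'Q(b-\beta)$. Ullah et al. (2014) use the estimation risk $Q=I$ and the prediction risk $Q=A$. Put
$$M=A^{-1}QA^{-1},$$
and let $\kappa$ be the larger of the condition numbers of $A$ and $Q$.

Our estimators are also model averages in the original regressors. By Leamer and Chamberlain (1976), (3) averages the OLS estimators of all subsets $\Psi$ of regressors, with weights proportional to $\det(X_\Psi'X_\Psi)\prod_{j\notin\Psi}D_{jj}$. The proofs do not use this fact.

## 3 Dominance with Two Window-Widths

Fix $X$, $Q$ and any split into two nonempty groups. Our main result is the following. *There are positive functions $d_1(\hat\beta,s)$ and $d_2(\hat\beta,s)$, unchanged by rescaling $Y$, such that for every $\beta$ and every error law satisfying (2),*
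$$\frac{R(\tilde\beta)}{R(\hat\beta)}\le1-\frac{(q\kappa)^{-C_1}}{1+|X\beta|^2/\sigma^2},\tag{5}$$
*where $C_1\ge1$ is an absolute constant.* A split into more groups is covered by merging them.

*Suppose in addition that an eigenvector for the largest eigenvalue of $M$ has a nonzero entry in each group. Then for every $\tau\in(0,1]$ there is a rule with*
$$|d_1/d_2-1|\le\tau\qquad\text{and}\qquad R(\tilde\beta)<R(\hat\beta)\tag{6}$$
*for every $\beta$ and every error law satisfying (2).* For $Q=I$ or $Q=A$, the extra assumption says that the strongest near-dependence among the regressors involves both groups.

In the proofs we rescale $X$ and $Q$ so that $\|A\|=\|Q\|=1$. Then $\|A^{-1}\|\le\kappa$, and the eigenvalues of $M$ lie in $[\kappa^{-1},\kappa^2]$.

### 3.1 A Sufficient Condition

Let $\rho=\rho(b,s)=s^2/(s^2+|b|^2)$. Let $\Delta(b,s)$ be a nonnegative diagonal matrix, continuously differentiable for $b\ne0$ and $s>0$. Assume that for some $L\ge1$,
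$$\|\Delta\|\le L\rho,\qquad |b|\,\|\partial\Delta/\partial b_j\|\le L\rho\ \ (j=1,\dots,q),\qquad \operatorname{div}_b(M\Delta b)\ge\rho .\tag{7}$$
Put $\epsilon=(8q\kappa^3L^2)^{-1}$ and $D=\epsilon\Delta(\hat\beta,s)$. Then
$$|\tilde\beta-\hat\beta|\le s\qquad\text{and}\qquad\frac{R(\tilde\beta)}{R(\hat\beta)}\le1-\frac{\epsilon}{36q^2\kappa^2(1+|X\beta|^2/\sigma^2)} .\tag{8}$$

**Proof of (8).** Let $\phi=(A+D)^{-1}Db$, $\psi=A^{-1}Q\phi$ and $Z=D(A+D)^{-1}D$. The identity $(A+D)^{-1}=A^{-1}-A^{-1}D(A+D)^{-1}$ gives
$$\psi=MDb-MZb .$$
Since $\|(A+D)^{-1}\|\le\kappa$ and $\epsilon L\kappa\le1$, condition (7) yields
$$\|Z\|\le\kappa\epsilon^2L^2\rho^2,\qquad |b|\,\|\partial Z/\partial b_j\|\le3\kappa\epsilon^2L^2\rho^2 .$$
Hence $|\operatorname{div}(MZb)|\le4q\kappa^3\epsilon^2L^2\rho^2\le\epsilon\rho/2$. Using also $\rho|b|^2\le s^2$, we obtain
$$\operatorname{div}\psi\ge\epsilon\rho/2,\qquad \phi'Q\phi\le|\phi|^2\le\epsilon s^2\rho/2 .\tag{9}$$
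This gives the first part of (8).

We next use the integration by parts of Stein (1981) in its spherical form (see Cellier and Fourdrinier (1995)). Given $|U|=r$, the vector $z=A^{1/2}(\hat\beta-\beta)$ has density proportional to $S^{\nu/2-1}$ on the ball $|z|<r$, where $S=r^2-|z|^2$. Write $\psi_v$ for $\psi$ evaluated at $b=\beta+A^{-1/2}z$ and $s^2=v/(\nu+2)$. The field
$$z\mapsto\int_0^{r^2-|z|^2}v^{\nu/2-1}A^{1/2}\psi_v\,dv$$
is continuous on the closed ball and vanishes on its boundary. It is continuously differentiable inside, except possibly at one point, and its divergence is integrable. That divergence therefore integrates to zero, which gives
$$2E(\hat\beta-\beta)'Q\phi=E\Big[S^{1-\nu/2}\int_0^Sv^{\nu/2-1}\operatorname{div}_b\psi_v\,dv\Big].$$
For $v\le S$, (9) implies $\operatorname{div}_b\psi_v\ge(\epsilon/2)(v/S)\rho(\hat\beta,s)$. The right side is thus at least $\epsilon E(s^2\rho)$. By (9) and the Cauchy–Schwarz inequality,
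$$R(\hat\beta)-R(\tilde\beta)\ge\frac\epsilon2E\frac{s^4}{s^2+|\hat\beta|^2}\ge\frac\epsilon2\,\frac{(Es^2)^2}{E(s^2+|\hat\beta|^2)} .$$
Finally, $\sigma^2/3\le Es^2\le\sigma^2$, $E|\hat\beta|^2\le\kappa(|X\beta|^2+q\sigma^2)$ and $R(\hat\beta)\le q\kappa\sigma^2$. These give (8). ∎

### 3.2 Construction of the Window-Widths

Take a reference ratio $r>0$, to be fixed in Section 3.3. Let $D_0=rE_1+E_2$ and
$$N=\ell^{-1}D_0^{1/2}MD_0^{1/2},\qquad \ell=\|D_0^{1/2}MD_0^{1/2}\| .$$
Denote the eigenvalues of $N$ by $1=\gamma_1\ge\dots\ge\gamma_q=m>0$. Let $u$ be a unit eigenvector for $\gamma_1$, and put $\omega=|E_1u|\,|E_2u|$.

Suppose that $\gamma_2\ge1-m/2$ or $\omega>0$. For each $\tau\in(0,1]$ we construct $\Gamma(\xi,s)=g_1E_1+g_2E_2$, with $g_1,g_2>0$, such that
$$\operatorname{div}_\xi(N\Gamma\xi)\ge\frac m2\rho(\xi,s),\qquad|g_1/g_2-1|\le\tau .\tag{10}$$

The idea is as follows. A common window-width produces the field $N\xi$, whose trajectories gather along $u$. Dominance requires their rates of spreading across $u$ to sum to more than their rate of growth along $u$. A direction-dependent ratio adds a rank-one term that raises one transverse rate almost to the rate along $u$. Any third dimension then tips the balance. This is the pole-placement device of control theory (Wonham (1967)).

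**Proof of (10).** If $\gamma_2\ge1-m/2$, take $\Gamma=\rho I$. Since $q\ge3$,
$$\operatorname{div}(\rho N\xi)\ge(\operatorname{tr}N-2)\rho\ge m\rho/2 .$$

Now let $\gamma_2<1-m/2$ and $\omega>0$. Define
$$F=E_1-|E_1u|^2I,\qquad a=NFu .$$
Then $\|F\|\le1$, $Fu\perp u$ and $|Fu|=\omega$. Hence $a\perp u$ and $|a|\ge m\omega$.

Let $B$ be the restriction of $N+caa'$ to $u^\perp$. As $c$ increases from zero, the largest eigenvalue of $B$ moves continuously from $\gamma_2$ to infinity. Choose $c$ so that it equals $1-m/2$. The remaining $q-2\ge1$ eigenvalues are at least $m$, and $c|a|^2\le1$. Therefore
$$\operatorname{tr}B\ge1+m/2,\qquad c|a|\le(m\omega)^{-1}.\tag{11}$$

Write $\xi=tu+y$ with $y\perp u$, and set
$$\eta=\frac{\tau m}{4(q+4)},\qquad\delta=m\omega\eta,\qquad\alpha=\frac{m\delta^2}{16},\qquad\vartheta=\frac{c\,a'y}{t},$$
$$\rho_1=\frac{s^2}{s^2+\alpha t^2+|y|^2},\qquad\rho_2=\Big(1-\frac{|y|^2}{\delta^2t^2}\Big)_+^2\frac{s^2}{s^2+\alpha t^2}.$$
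Our choice is
$$\Gamma=\rho_1I+\frac{16}m\rho_2(I+\vartheta F),\tag{12}$$
where the second term is zero outside the cone $|y|<\delta|t|$. On the cone, (11) gives $|\vartheta|\le\eta$ and $|y|\,|\nabla\vartheta|\le2\eta$. The two diagonal values of $F$ differ by one. Hence $g_1,g_2>0$ and $|g_1/g_2-1|\le\eta/(1-\eta)\le\tau$.

Consider the second term of (12). On the cone,
$$V:=N(I+\vartheta F)\xi=tu+By+e,\qquad e=\vartheta NFy,$$
with $|e|\le\eta|y|$ and $|\operatorname{div}e|\le(q+2)\eta$. Consequently
$$\operatorname{div}V\ge2+\frac m2-(q+2)\eta,\qquad\Big|\frac{u'V}t-1\Big|\le\eta,\qquad y'V\le\Big(1-\frac m2+\eta\Big)|y|^2 .$$
The last two bounds show that
$$V'\nabla(|y|^2/t^2)\le2(2\eta-m/2)|y|^2/t^2\le0 .$$
Thus the first factor of $\rho_2$ is nondecreasing along $V$. Also $V'\nabla\log(s^2+\alpha t^2)\le2(1+\eta)$. It follows that, for all $\xi\ne0$,
$$\operatorname{div}(\rho_2V)\ge\Big\{\frac m2-(q+4)\eta\Big\}\rho_2\ge\frac m4\rho_2 .\tag{13}$$

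For the first term of (12), we have $y'Ny\le\gamma_2|y|^2$ and $\operatorname{tr}N\ge2\gamma_2+m$. Hence
$$\operatorname{div}(\rho_1N\xi)=\rho_1\Big\{\operatorname{tr}N-\frac{2(\alpha t^2+y'Ny)}{s^2+\alpha t^2+|y|^2}\Big\}\ge\rho_1\Big\{m-\frac{2\alpha t^2}{\alpha t^2+|y|^2}\Big\}.\tag{14}$$
If $|y|\ge\delta|t|/2$, the right side of (14) is at least $m\rho_1/2$, and (13) is nonnegative. Otherwise $\rho_2\ge9\rho_1/16$, and (13) and (14) give
$$\operatorname{div}(N\Gamma\xi)\ge(m-2)\rho_1+4\rho_2\ge m\rho_1 .$$
Since $\rho_1\ge\rho$, (10) follows. ∎

### 3.3 Choice of the Reference Ratio

**Proof of (5) and (6).** Put
$$\Delta(b,s)=\frac{2\max(r,1)}{m\ell}\,D_0\,\Gamma(D_0^{1/2}b,s).$$
This matrix has the form (4) and is homogeneous of degree zero in $(b,s)$. Divergence is preserved by the linear change of variables $\xi=D_0^{1/2}b$, and $\rho(\xi,s)\ge\rho(b,s)/\max(r,1)$. So (10) gives the last condition in (7).

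We now check the first two conditions. The matrix (12) is continuously differentiable for $\xi\ne0$, because the cutoff is squared. We have $\rho_1\le\rho/\alpha$ and $|\xi|\,|\nabla\log\rho_1|\le2/\alpha$. On the cone, $|\xi|^2\le2t^2$, and therefore
$$\frac{s^2}{s^2+\alpha t^2}\le\frac{2\rho}\alpha,\quad|\xi|\,|\nabla\log(s^2+\alpha t^2)|\le3,\quad|\xi|\,\Big|\nabla\frac{|y|^2}{\delta^2t^2}\Big|\le\frac6\delta,\quad|\xi|\,|\nabla\vartheta|\le\frac3{m\omega}.$$
With $\bar r=\max(r,1/r)$, we also have $m\ge(\kappa^3\bar r)^{-1}$ and $\ell\ge1/\kappa$. Thus (7) holds with $L$ at most an absolute power of $q\kappa\bar r/(\omega\tau)$. When $\Gamma=\rho I$, it holds with an absolute power of $q\kappa\bar r$.

Taking $r=1$ and applying (8) proves (6).

For (5), take $\tau=1$ and let $r$ range over $[1/r_0,r_0]$, where $r_0=4\kappa^6$. If $\gamma_2=1$ at some such $r$, use that $r$ and $\Gamma=\rho I$. Otherwise the largest eigenvalue is simple throughout the interval, so $|E_1u|$ is continuous in $r$. At $r=r_0$ we have $\ell\ge r_0/\kappa$ and
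$$\ell\,|E_2u|=|E_2MD_0^{1/2}u|\le\kappa^2r_0^{1/2},$$
so $|E_2u|\le1/2$. Exchanging the groups shows that $|E_1u|\le1/2$ at $r=1/r_0$. Some intermediate $r$ therefore has $|E_1u|=|E_2u|$, that is, $\omega=1/2$. In either case $L$ is bounded by an absolute power of $q\kappa$, and (8) gives (5). ∎

## 4 Comparison with a Common Window-Width

If $\operatorname{tr}M>2\|M\|$, the choice $r=1$ and $\Gamma=\rho I$ yields a dominating rule with one window-width. This is the familiar condition of Bock (1975), Thisted (1976) and Casella (1980). To confirm that the number two in (5) is minimal, we need its necessity without any restriction on the form of the rule, so we include a proof.

*Suppose that the errors are normal, $Q$ commutes with $A$, and $\operatorname{tr}M\le2\|M\|$. Then for every measurable $d(Y)\in[0,\infty]$ and any fixed $\sigma$,*
$$R(\tilde\beta(dI))\le R(\hat\beta)\ \text{ for all }\beta\quad\Longrightarrow\quad d=0\ \text{ almost everywhere.}\tag{15}$$
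The proof uses the method of Blyth (1951), guided by Brown's (1971) connection between admissibility and recurrence.

**Proof of (15).** Take $\sigma=1$. In this proof, constants may depend on $A$, $Q$ and the set $K$ below, but not on $T$, $H$ or $\delta$.

Diagonalize $A$ and $Q$ together, listing the eigenvalues $\lambda_i$ of $A$ so that those of $M$ decrease. In standardized coordinates, OLS is $z\sim N(\theta,I)$, independent of the residuals. The loss has weights $w_i>0$, which we scale so that $w_1=1$. The eigenvalues of $M/\|M\|$ are $\gamma_i=w_i\lambda_1/\lambda_i$, and $\sum_{i\ge2}\gamma_i\le1$.

The estimator is $(1-r_i)z_i$, where $r_i=d/(\lambda_i+d)$. With $r=r_1$,
$$|w_ir_i-\gamma_ir|=w_i|1-\lambda_1/\lambda_i|\,r_ir\le Cr^2 .\tag{16}$$
Suppose that (15) fails. After reflecting $z_1$ if necessary, there are $\varepsilon\in(0,1)$ and a compact $K\subset\{z_1\ge\varepsilon\}$ with $E\int_Kr^2dz>0$. Here $E$ averages over the residuals.

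Let $\varphi$ be the standard normal density and $p(v)=\int_0^1e^{-bv^2/2}db$. Integration by parts shows that $\pi(v):=-vp'(v)/p(v)\in[0,2]$. For large $T$, $H\ge T+1$ and $0<\delta\le1$, put
$$\chi(a)=a^{-\delta}\min\{1,(H/a)^3\},\qquad g(a,z)=(1-a^{-1/2})\chi(a)\prod_{i\ge2}p(z_i/a^{\gamma_i}),$$
$$f(z)=\int_T^\infty\varphi(z_1-a)\,g(a,z)\,da .$$
Each factor $p(z_i/a^{\gamma_i})$ is a mixture of centered normal densities with variances at least one, and has mass $2\sqrt{2\pi}\,a^{\gamma_i}$. Hence
$$\int g\,dz_2\cdots dz_q\le Ca\chi(a),\tag{17}$$
and $f$ is the marginal density of $z$ under a finite prior measure on $\theta$. The rule has bounded risk, so we may integrate the risk inequality against this prior:
$$E\int If\,dz\le0,\qquad I=\sum_iw_i\big(r_i^2z_i^2+2r_iz_i\,\partial_i\log f\big).\tag{18}$$

Let $\langle\cdot\rangle$ denote the average over $a\ge T$ with density $\varphi(z_1-a)g/f$. Put
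$$\zeta=\partial_1\log f=\langle a-z_1\rangle,\qquad P=\sum_{i\ge2}\gamma_i\pi(z_i/a^{\gamma_i})\in[0,2].$$
For $i\ge2$ we have $z_i\partial_i\log f=-\langle\pi(z_i/a^{\gamma_i})\rangle$. So (16) gives, for a constant $C_0$,
$$I\ge r^2(z_1^2-C_0)+2r\big(z_1\zeta-\langle P\rangle\big).\tag{19}$$
We bound (19) on three regions.

(i) For $z_1<\varepsilon/2$, completing the square gives $I\ge-\langle(a-z_1)^2\rangle-4-C_0$. By (17) and the normal tail bound, this region contributes at least $-CT^2\varphi(T-\varepsilon/2)$ to (18).

(ii) For $\varepsilon/2\le z_1\le T-1$ and large $T$, we have $z_1\zeta\ge z_1(T-z_1)\ge2+C_0$. Hence $I\ge r^2z_1^2$. Restricting $a$ to $[T,T+1/T]$ shows that $f\ge cT^{-2}\varphi(T-\varepsilon)$ on $K$. This region therefore contributes at least $c'T^{-2}\varphi(T-\varepsilon)$, with $c'>0$.

(iii) Let $z_1>T-1$. For large $T$ we have $|\partial_a\log g|\le1$. Comparing $g(a,z)$ with $g(z_1+1,z)$ then gives $\langle|a-z_1|\rangle\le C$. Integrating by parts in $a$ and discarding the positive boundary term,
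$$\zeta\ge\langle\partial_a\log g\rangle\ge\Big\langle\frac{\chi'}\chi+\frac{a^{-3/2}}2+\frac Pa\Big\rangle .$$
By Jensen's inequality, for large $T$,
$$z_1\zeta-\langle P\rangle\ge z_1\Big\langle\frac{\chi'}\chi\Big\rangle+\frac{z_1}{2(z_1+C)^{3/2}}-\frac{2C}{z_1}\ge z_1\Big\langle\frac{\chi'}\chi\Big\rangle .$$
Since $z_1^2\ge2C_0$, (19) yields $I\ge-2\langle(\chi'/\chi)^2\rangle$. By (17), this region contributes at least
$$-C\int_T^\infty a\,\frac{\chi'^2}{\chi}\,da\ge-C'(\delta+H^{-\delta}).$$

Add the three contributions, let $H\to\infty$, and then let $\delta\to0$. From (18) we obtain
$$c'T^{-2}\varphi(T-\varepsilon)\le CT^2\varphi(T-\varepsilon/2),$$
which is false for large $T$. ∎

For an example, take a design patterned on the collinear simulation of Ullah et al. (2014). Let $A/n$ be the second-moment matrix of regressors with $x_2=x_3+\dots+x_q+v$, where $v,x_1,x_3,\dots,x_q$ are independent standard normal. The eigenvalues of $nA^{-1}$ are $1$, repeated $q-2$ times, together with $\lambda>1$ and $1/\lambda$, where $\lambda+1/\lambda=q$. Since $\lambda>q-2+1/\lambda$, the hypothesis of (15) holds for both $Q=A$ and $Q=I$. Under normal errors, no rule with a common window-width improves on OLS in either risk.

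The leading eigenvector, however, is nonzero in coordinates $2,\dots,q$. So (6) applies to the split of $x_2$ from the other regressors. For either risk, OLS is dominated by a rule that gives all other regressors the same penalty and lets the penalty on $x_2$ differ from it by at most one percent.

## 5 Selection of Window-Widths by the Mallows Criterion

In this section we assume that
$$U\text{ is normal},\qquad Q=A,\qquad n\ge2q,\qquad\text{there are }k\ge2\text{ groups}.\tag{20}$$
Let $R^*(\beta)$ be the infimum of $R(\tilde\beta(D))$ over nonrandom $D$ of the form (4). Fix $\Theta\ge1$ and put $J=q\kappa\Theta$. *Under (2) and (20), the $k$ window-widths can be chosen from the data so that*
$$R(\tilde\beta)<R(\hat\beta)=q\sigma^2\qquad\text{for all }\beta\text{ and }\sigma,\tag{21}$$
*and, with an absolute constant $C$,*
$$R(\tilde\beta)\le R^*(\beta)+C\sigma^2\sqrt{kq\log J}\qquad\text{whenever }|X\beta|^2\le\Theta\sigma^2 .\tag{22}$$

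For fixed $k$, the remainder is negligible relative to the risk of OLS as soon as $\log(\kappa\Theta)=o(q)$. For instance, the risk at $\beta=0$ is then a vanishing fraction of that of OLS. Smaller remainders are known for one-parameter ridge tuning when dominance is not required (Kneip (1994); Bellec and Yang (2020)). The point here is that (21) and (22) hold together.

### 5.1 The Selection Rule

Again let $\|A\|=1$. Put $\Theta_1=J^{C_2}$ and $\eta=C_3\sqrt{k\log J/q}$, where the absolute constants $C_2\ge4$ and $C_3\ge5$ are chosen below. Let $\tilde\beta_0$ be the estimator constructed for (5), after merging the groups into two. If $\eta>1/2$, this estimator already satisfies (21) and (22). So suppose that $\eta\le1/2$.

Let $\mathcal H$ be the grid of matrices (4) with
$$d_g=\frac{r_g}{1-r_g},\qquad r_g\in\Big\{0,\frac1G,\dots,\frac{G-1}G\Big\},\qquad G=\lceil8k\kappa^2(\Theta+q)\rceil .$$
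Then $\log|\mathcal H|\le Ck\log J$. Let $\hat D$ minimize over $\mathcal H$ the Mallows criterion used by Ullah et al. (2014),
$$\mathcal M(D)=|Y-X\tilde\beta(D)|^2+2\hat\sigma^2\operatorname{tr}\{(A+D)^{-1}A\}.$$
Our rule uses $\tilde\beta(\hat D)$ on the event
$$\mathcal B=\big\{\mathcal M(\hat D)\le\mathcal M(0)-26\eta q\hat\sigma^2,\ \ |X\hat\beta|^2\le\Theta_1\hat\sigma^2\big\},$$
and uses $\tilde\beta_0$ otherwise.

### 5.2 Its Risk

The rule is scale equivariant, so take $\sigma=1$. Write $\theta=A^{1/2}\beta$ and $\hat\theta=A^{1/2}\hat\beta=\theta+z$, where $z\sim N(0,I)$. Put $W=W_D=I-A^{1/2}(A+D)^{-1}A^{1/2}$, whose eigenvalues lie in $[0,1]$. The loss, criterion and risk of $\tilde\beta(D)$ exceed those of OLS by, respectively,
$$\Lambda_D=|W\hat\theta|^2-2z'W\hat\theta,\qquad\hat\Lambda_D=|W\hat\theta|^2-2\hat\sigma^2\operatorname{tr}W,\qquad\bar\Lambda_D=|W\theta|^2+\operatorname{tr}(I-W)^2-q .$$

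Let $\mathcal E$ be the event that $|\hat\sigma^2-1|\le\eta$, $|z|^2\le2q$, and, for all $D\in\mathcal H$ and $j=1,2$,
$$|z'W^jz-\operatorname{tr}W^j|\le\eta q,\qquad|z'W^j\theta|\le\eta\sqrt q\,|W\theta| .$$
Lemma 1 of Laurent and Massart (2000) implies that, for a symmetric $q\times q$ matrix $W$ with eigenvalues in $[0,1]$,
$$P\big(|z'Wz-\operatorname{tr}W|>2\sqrt{qx}+2x\big)\le2e^{-x}.$$
Together with $\nu\ge q$ and the normal tail bound, this gives
$$P(\mathcal E^c)\le12\,|\mathcal H|\,e^{-\eta^2q/16}.\tag{23}$$

**Proof of (21).** Since $0\in\mathcal H$, we always have $\hat\Lambda_{\hat D}\le0$, and hence $|W_{\hat D}\hat\theta|^2\le2q\hat\sigma^2$. By (8), $|X(\tilde\beta_0-\hat\beta)|\le\hat\sigma$. The loss of either estimator is therefore at most $2|z|^2+4q\hat\sigma^2$, a variable with $L^2$ norm at most $11q$.

On $\mathcal E$ we have $|W_{\hat D}\theta|\le\sqrt{3q}+\sqrt{2q}\le4\sqrt q$. The identity
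$$\Lambda_D-\hat\Lambda_D=2(\hat\sigma^2-1)\operatorname{tr}W-2(z'Wz-\operatorname{tr}W)-2z'W\theta$$
then gives
$$|\Lambda_{\hat D}-\hat\Lambda_{\hat D}|\le12\eta q .\tag{24}$$
Let $\Lambda^0$ be the excess loss of $\tilde\beta_0$ over OLS. On $\mathcal E$,
$$|\Lambda^0|\le\hat\sigma^2+2\hat\sigma|z|\le5\sqrt q\le\eta q .$$
Thus on $\mathcal E\cap\mathcal B$ we have $\Lambda_{\hat D}\le-13\eta q+12\eta q\le\Lambda^0$. By the Cauchy–Schwarz inequality and (5),
$$R(\tilde\beta)\le q-\frac{J^{-C_1}}{1+|\theta|^2}+11q\,P(\mathcal B\setminus\mathcal E)^{1/2}.$$
It remains to show that
$$11q(1+|\theta|^2)\,P(\mathcal B\setminus\mathcal E)^{1/2}<J^{-C_1}.\tag{25}$$

Suppose first that $|\theta|\ge\Theta_1$. On $\mathcal B$, either $|z|\ge|\theta|/2$ or $\Theta_1\hat\sigma^2\ge|\theta|^2/4$. Since $\Theta_1\ge q$, one of $|z|^2/q$ and $\hat\sigma^2$ is then at least $|\theta|/4$. Both have eighth moments bounded by an absolute constant, so $P(\mathcal B)\le C|\theta|^{-8}$. The left side of (25) is at most $CJ^{1-2C_2}$. As $J\ge3$, (25) holds for a large enough $C_2$.

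If $|\theta|<\Theta_1$, we use (23) and $\log|\mathcal H|\le Ck\log J$. With $C_2$ now fixed, a large enough $C_3$ gives
$$11q(1+\Theta_1^2)\,P(\mathcal E^c)^{1/2}<J^{-C_1},\tag{26}$$
and (25) follows again. ∎

**Proof of (22).** Let $|\theta|^2\le\Theta$, and let $D^*$ minimize $\bar\Lambda_D$ over $\mathcal H$. We have
$$\frac{\partial W}{\partial r_g}=(1+d_g)^2A^{1/2}(A+D)^{-1}E_g(A+D)^{-1}A^{1/2}.$$
Since $\|(I+D)(A+D)^{-1}\|=\|I+(I-A)(A+D)^{-1}\|\le2\kappa$, this derivative has norm at most $4\kappa^2$. Hence $|\partial\bar\Lambda_D/\partial r_g|\le8\kappa^2(\Theta+q)$, and the choice of $G$ ensures that
$$q+\bar\Lambda_{D^*}\le R^*(\beta)+1 .$$

Because $\bar\Lambda_{D^*}\le0$, we have $|W_{D^*}\theta|^2\le q$. The identity
$$\hat\Lambda_D-\bar\Lambda_D=2z'W^2\theta+(z'W^2z-\operatorname{tr}W^2)-2(\hat\sigma^2-1)\operatorname{tr}W$$
shows that on $\mathcal E$,
$$\hat\Lambda_{\hat D}\le\hat\Lambda_{D^*}\le\bar\Lambda_{D^*}+5\eta q .$$

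On $\mathcal E$ the second requirement of $\mathcal B$ holds automatically, since $|\hat\theta|^2\le2\Theta+4q\le\Theta_1/2$. If $\mathcal B$ occurs, (24) bounds the excess loss by $\bar\Lambda_{D^*}+17\eta q$. If it does not, then $\hat\Lambda_{\hat D}>-39\eta q$, so $\bar\Lambda_{D^*}>-44\eta q$ and $\Lambda^0\le\bar\Lambda_{D^*}+45\eta q$. Taking expectations and using $\bar\Lambda_{D^*}\ge-q$, we obtain
$$R(\tilde\beta)\le q+\bar\Lambda_{D^*}+45\eta q+12q\,P(\mathcal E^c)^{1/2}.$$
By (26) this is at most $R^*(\beta)+45\eta q+2$, which proves (22). ∎

## 6 Conclusions

With at least three regressors and spherically symmetric errors, two data-driven window-widths are enough for the SP estimator to dominate OLS. This holds for every full-rank design with a residual degree of freedom, every grouping and each given positive definite quadratic loss. One window-width is not enough in general. Under the additional conditions (20), exact dominance can be combined with an oracle inequality for Mallows selection on a prescribed ball.

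These are results about what is attainable. The rules depend on the loss, their constants are conservative, and we have not studied them numerically. The obstruction for one window-width concerns exact dominance only: the argument of Section 5, with $k=1$ and OLS in place of $\tilde\beta_0$, gives a prediction risk of at most $q\sigma^2\{1+11P(\mathcal E^c)^{1/2}\}$. The second window-width removes that excess. The best possible dependence on the condition number in (5) and (22) is not determined here.
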